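\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\tgt}{\mathrm{tgt}}
\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\AR}{\mathrm{AR}}
\newcommand{\PPV}{\mathrm{PPV}}
\newcommand{\gap}{\mathrm{Gap}}
\DeclareMathOperator{\odds}{odds}

\title{The Fairness Dichotomy Under Group-Conditional Prior Shift:\\
A Sum, a Ratio, and a One-Paragraph Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
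\maketitle

\begin{abstract}
A classifier that passed a fairness audit may later meet a population with
different base rates. For the case in which only the base rates within groups
move, \citet{asiaee2026} proved a dichotomy: equalized odds always survives,
whereas demographic parity and predictive parity survive only in special
cases. We shorten and sharpen their analysis in three ways.
\emph{First}, we prove the whole dichotomy in one paragraph, without lemmas, by
taking the sum and the ratio of the true-positive and false-positive
probabilities in each group.
\emph{Second}, the same paragraph yields necessary and sufficient conditions,
for any classifier and any number of groups. It covers a case omitted from the
original proof, and it shows that the condition for predictive parity is
essentially free of the classifier.
\emph{Third}, a cancellation reduces the accompanying finite-sample bound to
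Hoeffding's inequality. The ingredients are classical, and the gain lies in how
few of them are needed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose a lender has certified that its approval rule treats two communities
alike. A factory then closes in one of them. Fewer applicants there are able to
repay, although those who can and those who cannot look on paper just as they
did before. Which parts of the certificate are still true?

\citet{asiaee2026} call this kind of change \emph{group-conditional prior
probability shift} (GPPS). Their main result is a dichotomy. Equalized odds is
invariant (their Theorem~4.3). Demographic parity and predictive parity drift,
and can hold both before and after the shift only under special conditions
(their Theorems~4.11 and~4.13). They reach these three theorems through a lemma
on score distributions, a corollary on ROC curves and two drift propositions.
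They then write each parity constraint as an equation between groups and compare
the equations for the two domains.

We compare the domains first, inside a single group. The accepted members of the
group are true positives or false positives. The shift \emph{adds} an explicit
amount to the sum of these two probabilities and \emph{multiplies} their ratio by
an explicit factor. Demographic parity equates the sums, and predictive parity
equates the ratios. Parity therefore persists when all groups receive the same
amount or the same factor, and no equation between groups has to be solved.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
\item \textbf{One proof for the dichotomy:} Theorem~\ref{thm:main} is derived
from the definitions in a paragraph with one displayed formula
(Appendix~\ref{app:main}). That paragraph does the work of seven separate proofs
in \citet{asiaee2026}.
\item \textbf{Exact impossibility conditions:} Our conditions are equivalences.
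Corollaries~\ref{cor:dp} and~\ref{cor:ppv} recover the original statements,
settle a zero-denominator case, and make the constraint for predictive parity
explicit.
\item \textbf{A shorter finite-sample argument:} The plug-in estimate of the
demographic parity gap does not depend on the source sample
(Theorem~\ref{thm:sample}), so there are no estimation errors to propagate.
\end{itemize}

\noindent The invariance step is the one-sentence argument of \citet{chen2022},
which we do not improve. Section~\ref{sec:discussion} says what is saved in the
other steps, and Appendix~\ref{app:related} reviews earlier work.

\section{Setup and Notation}
\label{sec:setup}

\subsection{Random Variables and Domains}
An individual has features $X$, a label $Y\in\{0,1\}$ and a group $A$ in a finite
set $\cA$ with $|\cA|\ge2$. The law of $(X,Y,A)$ in domain $s\in\{\src,\tgt\}$ is
$\Prb_s$. Every pair $(y,a)$ has positive probability in both domains, so that we
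may condition on it (but see Remark~\ref{rem:endpoints}).

A \emph{classifier} is a measurable $\{0,1\}$-valued function $\hat Y=h(X,A)$,
the same in both domains. This includes every score with group-specific
thresholds. It also includes randomized rules, once their independent random seed
is appended to $X$.

\subsection{Groupwise Confusion Quantities}
The prevalence in group $a$ is $\pi_{s,a}:=\Prb_s(Y=1\mid A=a)$. The true and
false positive rates, the acceptance rate and the positive predictive value are
\begin{align*}
\TPR_{s,a}&:=\Prb_s(\hat Y=1\mid Y=1,A=a), &
\AR_{s,a}&:=\Prb_s(\hat Y=1\mid A=a),\\
\FPR_{s,a}&:=\Prb_s(\hat Y=1\mid Y=0,A=a), &
\PPV_{s,a}&:=\Prb_s(Y=1\mid \hat Y=1,A=a).
\end{align*}
Whenever $\PPV_{s,a}$ appears, we assume $\AR_{s,a}>0$. We put
$\odds(p):=p/(1-p)$, a bijection from $[0,1]$ to $[0,\infty]$.

\subsection{Fairness Metrics}
\begin{definition}[Parity criteria]
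In domain $s$, a classifier satisfies \emph{equalized odds} \citep{hardt2016} if
neither $\TPR_{s,a}$ nor $\FPR_{s,a}$ depends on $a$. It satisfies
\emph{demographic parity} \citep{calders2009} if $\AR_{s,a}$ does not depend on
$a$, and \emph{predictive parity} \citep{chouldechova2017} if $\PPV_{s,a}$ does
not depend on $a$.
\end{definition}
\noindent\emph{Equality of opportunity} is the requirement on $\TPR_{s,a}$ alone.

\section{Group-Conditional Prior Probability Shift}
\label{sec:gpps}

\begin{definition}[GPPS]
\label{def:gpps}
The two domains are related by GPPS if, for every $(y,a)$, the law of $X$ given
$Y=y$ and $A=a$ is the same under $\Prb_\src$ and $\Prb_\tgt$.
\end{definition}

Prevalences and group sizes are free to change. We measure the change of
prevalence in group $a$ by a difference and by an odds ratio:
\[
\delta_a:=\pi_{\tgt,a}-\pi_{\src,a},
\qquad
\rho_a:=\frac{\odds(\pi_{\tgt,a})}{\odds(\pi_{\src,a})}\in(0,\infty).
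\]

\section{Invariance and Drift of Fairness Metrics}
\label{sec:theory}

We state the dichotomy in its exact form and then specialize it to the two
impossibility theorems of \citet{asiaee2026}.

\subsection{The Dichotomy}

\begin{theorem}[Invariance and drift under GPPS]
\label{thm:main}
Under GPPS, the following hold for every classifier.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Error rates.} The rates $\TPR_{s,a}$ and $\FPR_{s,a}$ do not depend
on $s$. Hence equalized odds, or equality of opportunity, holds in the target if
and only if it holds in the source. We drop the index $s$ and put
$\Delta_a:=\TPR_a-\FPR_a$.
\item \textbf{Acceptance rates.} For every $a$,
\[
\AR_{\tgt,a}=\AR_{\src,a}+\delta_a\Delta_a .
\]
If demographic parity holds in the source, then it holds in the target if and
only if $\delta_a\Delta_a$ is the same for all $a$.
\item \textbf{Predictive values.} For every $a$,
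\[
\odds(\PPV_{\tgt,a})=\rho_a\,\odds(\PPV_{\src,a}).
\]
If predictive parity holds in the source with common value $p$, then it holds in
the target if and only if $\rho_a$ is the same for all $a$ or $p\in\{0,1\}$.
\end{enumerate}
\end{theorem}

The proof (Appendix~\ref{app:main}) reads (b) from the sum of
$\pi_{s,a}\TPR_a$ and $(1-\pi_{s,a})\FPR_a$, and (c) from their ratio.

\begin{remark}[The lender's certificate]
In the opening example, suppose the rule does better than chance in the affected
community and its predictive value is neither $0$ nor $1$. One group then has
$\delta_a\Delta_a<0$ and $\rho_a<1$, while the other has $\delta_a\Delta_a=0$ and
$\rho_a=1$. A certificate of equalized odds remains true. A certificate of either
other kind becomes false.
\end{remark}

\subsection{Shift-Robust Impossibility Results}

In this subsection $\cA=\{0,1\}$ and GPPS holds, so the two domains are the two
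``prevalence regimes'' of \citet{asiaee2026}.

\begin{corollary}[Impossibility for demographic parity; their Theorem~4.11]
\label{cor:dp}
Suppose demographic parity holds in both domains and
$(\delta_0,\delta_1)\ne(0,0)$. Then $\Delta_0=\Delta_1=0$, or
\begin{equation}
\label{eq:ratio}
\frac{\delta_0}{\delta_1}=\frac{\Delta_1}{\Delta_0},
\end{equation}
where $c/0$ means the unsigned value $\infty$ for $c\ne0$. If $\Delta_0\ne0$,
both sides are real numbers.
\end{corollary}

Equation~\eqref{eq:ratio} is $\delta_0\Delta_0=\delta_1\Delta_1$ written with
fractions (Appendix~\ref{app:cor}).

\begin{remark}[The convention is necessary]
The original proof passes over the possibility that exactly one $\Delta_a$
vanishes, and this can happen. Take $\hat Y=X\in\{0,1\}$. In group $0$, let $X$ be
a fair coin independent of $Y$, and move the prevalence from $1/4$ to $1/2$. In
group $1$, let $X=Y$, and keep the prevalence at $1/2$. All four acceptance rates
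equal $1/2$, yet $\Delta_1=1$ and both denominators in~\eqref{eq:ratio} are zero.
The product form in Theorem~\ref{thm:main}(b) needs no convention.
\end{remark}

\begin{corollary}[Impossibility for predictive parity; their Theorem~4.13]
\label{cor:ppv}
Suppose $\TPR_0,\TPR_1>0$ and predictive parity holds in both domains. Then
$\FPR_0=\FPR_1=0$, so that both likelihood ratios $\TPR_a/\FPR_a$ equal $\infty$,
or
\begin{equation}
\label{eq:curve}
\frac{\odds(\pi_{\tgt,0})}{\odds(\pi_{\tgt,1})}
=\frac{\odds(\pi_{\src,0})}{\odds(\pi_{\src,1})}
=\frac{\TPR_1/\FPR_1}{\TPR_0/\FPR_0}.
\end{equation}
\end{corollary}

The original alternatives are equal likelihood ratios or a nonlinear constraint
on the prevalences, which the statement leaves unspecified.
Equation~\eqref{eq:curve} is that constraint. Its first equality does not involve
the classifier, and it is required even when the likelihood ratios are equal,
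provided they are finite.

\begin{remark}[Prevalences $0$ and $1$]
\label{rem:endpoints}
To admit these values, fix one family of laws for $X$ given $(Y,A)$, use it in
both domains, and compute $\TPR_a$ and $\FPR_a$ from it. Parts (a) and (b) and
Corollary~\ref{cor:dp} then hold with the same proofs. The factor $\rho_a$ may be
undefined, but predictive parity still says that the two numbers
in~\eqref{eq:two} have the same ratio in both groups. The constraint in each
domain is thus
$\pi_{s,0}(1-\pi_{s,1})\TPR_0\FPR_1=\pi_{s,1}(1-\pi_{s,0})\TPR_1\FPR_0$.
\end{remark}

\section{Theoretical Guarantees}
\label{sec:guarantees}

The same sum simplifies the estimation of
$\gap:=\max_{a,b}|\AR_{\tgt,a}-\AR_{\tgt,b}|$ without target labels. Fix the
classifier. Let $\hat q_a$ be the fraction it accepts among $m_a\ge1$ independent
unlabeled target examples from group $a$, and let $\widehat\TPR_a$ and
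$\widehat\FPR_a$ be its empirical rates on labeled source data. The black-box
shift estimator \citep{lipton2018} built from these rates, without clipping, and
the resulting plug-in acceptance rate are
\begin{equation}
\label{eq:bbse}
\hat\pi_a:=\frac{\hat q_a-\widehat\FPR_a}{\widehat\TPR_a-\widehat\FPR_a},
\qquad
\widehat\AR_a:=\hat\pi_a\widehat\TPR_a+(1-\hat\pi_a)\widehat\FPR_a .
\end{equation}
If $\hat\pi_a$ is undefined, set $\widehat\AR_a:=\hat q_a$. Put
$\widehat\gap:=\max_{a,b}|\widehat\AR_a-\widehat\AR_b|$.

\begin{theorem}[Finite-sample bound for the parity gap]
\label{thm:sample}
For every $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
|\widehat\gap-\gap|\le\sum_{a\in\cA}\sqrt{\frac{\log(|\cA|/\eta)}{m_a}} .
\]
\end{theorem}

The proof (Appendix~\ref{app:sample}) observes that the second formula
in~\eqref{eq:bbse} undoes the first. For this estimator, the result implies
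Theorem~C.1 of \citet{asiaee2026}. That theorem assumes $\Delta_a\ge\kappa>0$,
and its bound has a factor $1/\kappa$ and an extra term for the source sample.
None of these is needed here.

\section{Discussion}
\label{sec:discussion}

\paragraph{What is saved.}
The original proof is already elementary, and the savings differ among its parts.
For equalized odds, we match the shortest argument we know. For demographic
parity, the saving is modest. We use the same total-probability formula, but
subtracting across domains first removes the two simultaneous equations and gives
the converse at no cost. For predictive parity, one cancellation replaces the
cross-multiplication of two rational functions and the appeal to a hypersurface
and generic parameters. We know of no other proof of the full dichotomy that is
as short.

\paragraph{What cannot be removed.}
Our only computation for demographic parity is the drift formula in
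Theorem~\ref{thm:main}(b), and the impossibility theorem in turn implies that
formula. Take any group, labeled $0$, whose prevalence changes, and let $q$ and
$q'$ be its acceptance rates before and after. If either is $0$ or $1$, the
classifier is almost surely constant on the group and the formula reads $0=0$.
Otherwise, adjoin a group $1$ with $\hat Y=X=Y$ and with prevalences $q$ and $q'$.
Demographic parity holds in both domains by construction, and $\Delta_1=1$, so
Corollary~\ref{cor:dp} gives $q'-q=\delta_0\Delta_0$. Any proof of the
impossibility theorem therefore also proves the one identity that we use.

\paragraph{Limitations and extensions.}
Theorem~\ref{thm:main} requires exact GPPS, and its drift formulas are for binary
labels. Theorem~\ref{thm:sample} concerns a classifier chosen independently of
the target sample, and a prevalence estimate built from that same classifier. We
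do not revisit the risk estimator, the post-processing algorithm or the
experiments of \citet{asiaee2026}.

\section{Conclusion}
\label{sec:conclusion}

Under GPPS, error rates stay fixed, acceptance rates move by $\delta_a\Delta_a$,
and the odds of predictive values are multiplied by $\rho_a$. Asking when these
changes agree across groups gives the dichotomy, both impossibility theorems and
their converses.

\section*{Broader Impact}
The exact conditions can tell an auditor which guarantees to recheck after base
rates move. They do not say which criterion ought to be required, and they give
no assurance if the features of people with a given label and group also change.

\appendix

\section{Related Work}
\label{app:related}

\paragraph{Statistical group fairness.}
\citet[Chapter~3]{barocas2023} show that equalized odds and demographic parity
conflict when base rates differ and the classifier is informative. Their argument
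rests on the same product of a base-rate difference and $\TPR-\FPR$, taken across
groups instead of domains. \citet{smola2026} give a version for kernel mean
embeddings. The relation among predictive value, prevalence and error rates
underlies the impossibility result of \citet{chouldechova2017}. We apply these
familiar computations to one group observed twice.

\paragraph{Fairness under distribution shift.}
\citet{singh2021} and \citet{schrouff2022} express the transfer of fairness
through conditional independences, including the one that preserves equalized
odds. \citet[Section~5]{chen2022} prove that invariance in one sentence under the
assumption of Definition~\ref{def:gpps}. They also bound the drift of demographic
parity using the slopes $|\Delta_a|$. Our first step is theirs, and the formula in
Theorem~\ref{thm:main}(b) is the identity behind their bound.

\paragraph{Label shift and quantification.}
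The affine relation between prevalence and acceptance rate is classical, as is
its inversion in~\eqref{eq:bbse} \citep{rogan1978,lipton2018}. So is the fact that
a change of prior multiplies posterior odds by a constant
\citep{elkan2001,saerens2002}. We claim neither formula as new. Estimating
acceptance rates by sample frequencies is also standard, and
Theorem~\ref{thm:sample} only notes that the plug-in estimator is this one.

\paragraph{Fairness under prior probability shift.}
\citet{biswas2020} study this shift with a different criterion, proportional
equality. The closest work is \citet{asiaee2026}, whose theorems we reprove and
whose notation we keep. \citet[Proposition~4]{parikh2026} give a short proof of a
qualitative analogue for learned representations. That proposition does not
characterize the shifts that preserve demographic parity, and it does not treat
predictive parity.

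\section{Complete Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
Since $\hat Y$ is a function of $(X,A)$, GPPS makes its law given $(Y,A)$ the same
in both domains, which is (a). Within group $a$, a true positive and a false
positive therefore have probabilities
\begin{equation}
\label{eq:two}
\pi_{s,a}\,\TPR_a
\qquad\text{and}\qquad
(1-\pi_{s,a})\,\FPR_a .
\end{equation}
Their sum is $\AR_{s,a}$, and the shift adds $\delta_a\Delta_a$ to it. Their ratio
is $\odds(\PPV_{s,a})$, and the shift multiplies it by $\rho_a$. Equal sums stay
equal exactly when the increments agree, which is (b). Equal ratios stay equal
exactly when the factors agree or the common ratio is $0$ or $\infty$, which
is (c).
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:dp} and~\ref{cor:ppv}}
\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:dp}]
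Part (b) gives $\delta_0\Delta_0=\delta_1\Delta_1$. If neither
$(\delta_0,\delta_1)$ nor $(\Delta_1,\Delta_0)$ is the zero vector, this says that
each is a nonzero multiple of the other, which is~\eqref{eq:ratio}. In particular,
$\delta_1\ne0$ when $\Delta_0\ne0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ppv}]
By~\eqref{eq:two}, predictive parity in domain $s$ says that the positive quantity
$\odds(\pi_{s,a})\,\TPR_a/\FPR_a$ is the same for $a=0$ and $a=1$. If it is
infinite, both false positive rates vanish. Otherwise, rearranging for each $s$
gives~\eqref{eq:curve}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample}}
\label{app:sample}
\begin{proof}
Substitution in~\eqref{eq:bbse} gives $\widehat\AR_a=\hat q_a$. Hoeffding's
inequality \citep{hoeffding1963} states that the mean of $m$ independent
$[0,1]$-valued variables deviates from its expectation by $t$ or more with
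probability at most $2e^{-2mt^2}$. With $t_a:=\sqrt{\log(|\cA|/\eta)/m_a}$, the
probability that $|\hat q_a-\AR_{\tgt,a}|\ge t_a$ for some $a$ is thus at most
$2|\cA|(\eta/|\cA|)^2\le\eta$. Outside this event, the triangle inequality gives
$|\widehat\gap-\gap|\le\max_{a\ne b}(t_a+t_b)\le\sum_a t_a$.
\end{proof}

\end{document}
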